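# A Sharp Threshold in the Number of Classes for Bayes Optimality of Multihidden-Layer Extreme Learning Machines on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the additional layers of a multihidden-layer extreme learning machine (MELM) overcome the curse of dimensionality on Gaussian mixtures. The network has tanh activation, Gaussian first-layer weights and exact pseudoinverses, and is trained on more examples than it has nodes per layer. The data have $r\ge2$ informative coordinates and $d\to\infty$ Gaussian noise coordinates. Each of the $m$ equally likely classes is a uniform mixture of $n>r/2$ unit Gaussians. For almost every choice of centres we prove the following. One hidden layer of polynomial width stays away from the Bayes risk. If $m>r$, two hidden layers of nearly linear width approach the Bayes risk with polynomially many examples. If $m\le r$, polynomial width fails at every depth. The proofs give two more general results: an exact limiting risk for two hidden layers in a specified range of widths and sample sizes, and a lower bound for arbitrary functions of fewer than $r$ linear combinations of random nodes when the Bayes boundary is transcendental.

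2020 *Mathematics Subject Classification.* 68T07, 62H30, 41A30, 90C25.

*Key words and phrases.* Extreme learning machine; data classification; depth separation; random features; convex bilevel optimization.

## 1. Introduction

Extreme learning machines are popular in data classification because they are trained by least squares, without backpropagation. Given examples $(x_i,y_i)$ with labels in $\{1,\dots,m\}$, let $T$ be the matrix whose rows are the unit vectors $e_{y_i}^\top$. The extreme learning machine (ELM) of Huang et al. [6] draws $L$ hidden nodes at random, stores their values on the sample in a matrix $H$, and uses the output weights
$$\beta=H^\dagger T.\tag{1.1}$$
In 2016, Qu et al. [12] built a second hidden layer by pulling the labels back through $\beta$ and the activation $g$. Its weights are
$$W=[\mathbf 1\ \ H]^\dagger g^{-1}(T\beta^\dagger).\tag{1.2}$$
Xiao et al. [17] repeated this step and obtained the multihidden-layer ELM (MELM).

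Recently, Suantai and Janngam [15] recast these steps as convex bilevel problems and solved them with a two-step inertial fixed-point algorithm. The deeper models were usually more accurate in their experiments, and they attributed this to depth. A convergence theorem for the solver cannot test this explanation, since it says nothing about the risk of the classifier being computed.

The limits of a single random layer are well studied. Yehudai and Shamir [18] showed that random features cannot efficiently approximate one neuron, and Kamath et al. [7] gave related dimension lower bounds. Ghorbani et al. [4] proved that polynomially many random nodes capture only a polynomial part of a regression function. Refinetti et al. [13] found Gaussian mixtures on which trained networks outperform random features. These limitations concern a linear readout, so they do not apply when further trained layers follow. Deep networks whose hidden layers are all random were studied by Schröder et al. [14].

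On the positive side, Nichani et al. [11] analysed gradient-trained networks that first learn a feature and then a function of it, and Didisheim et al. [3] studied iterated random-feature regressions. The same two-stage mechanism appears below. It is also classical that regression on class indicators finds Fisher's discriminant subspace [5], whose dimension is at most $m-1$. Sliced inverse regression [10] has the same limitation. We know of no analysis of the risk of (1.2), where the new nodes are dictated by $\beta^\dagger$ and are neither sampled independently nor optimized.

Motivated by this gap, we study MELM with $g=\tanh$ and Gaussian first-layer weights, on data with $r$ subgaussian informative coordinates and $d\to\infty$ Gaussian noise coordinates. We prove three results.

1. Suppose that $r\ge2$ and that some piece of the Bayes boundary is tangent to no nonzero polynomial vector field. Then no function of fewer than $r$ linear combinations of polynomially many random nodes approaches the Bayes risk (Theorem 3.1). The bound concerns the misclassification probability and places no restriction on the function or on the coefficients.
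2. Suppose that the class means are in general position, $d\ll L\le d^{3/2}$, and the sample size $N\gg L^4$ is polynomial in $d$. Then the risk with two hidden layers converges to the Bayes risk of the Fisher projection, and greater depth does not lower this limit (Theorem 3.2).
3. For almost every Gaussian mixture of the kind described in the abstract, a MELM of polynomial width with $N>L$ can approach the Bayes risk exactly when $m>r$. In that case two hidden layers are necessary and sufficient (Theorem 4.1).

Section 2 fixes the model and quotes the tools we need. Section 3 proves the two general theorems. Section 4 applies them to Gaussian mixtures and to the bilevel formulation of [15], and Section 5 concludes.

## 2. Preliminaries

Fix $r\ge1$, $m\ge2$ and a random pair $(Z,Y)\in\mathbb R^r\times\{1,\dots,m\}$. Throughout, we assume that $Z$ has a density, that $Ee^{c|Z|^2}<\infty$ for some $c>0$, and that every class has positive probability. Define $p_y$ by $P(Z\in A,Y=y)=\int_Ap_y$. The input is
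$$X=(Z,\Xi),\qquad \Xi\sim N(0,I_d)\ \text{independent of }(Z,Y).$$
The sample consists of $N$ independent copies $(x_i,y_i)$ of $(X,Y)$, where $x_i=(z_i,\xi_i)$.

Let $g=\tanh$. The first layer $h=(h_1,\dots,h_L)^\top$, with $L\ge r$, is
$$h_j(z,\xi)=g\big(\langle u_j,z\rangle+\langle w_j,\xi\rangle+b_j\big).$$
Here $(u_j,w_j)\sim N(0,I_{r+d}/d)$, the $b_j$ have a fixed law on $[-1,1]$, and all these variables are independent of each other and of the data. The law of the weights is rotation invariant, so our results also hold after an unknown rotation of the inputs.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm over a fresh example. Positive constants $c,C$ may change from line to line and do not depend on $d$. Limits are taken as $d\to\infty$, and $d$ is always assumed large. We write $O_P$ and $o_P$ for bounds in probability, and *with high probability* means with probability tending to one.

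**Definition 2.1.** The *risk* of a classifier $f$ is $\mathcal R(f)=P(f(X)\ne Y)$, with the weights and the sample held fixed. The *Bayes risk* is $\mathcal R^*=1-\int\max_yp_y$. The *linear score* is
$$\ell(z)=Ee_Y+\operatorname{Cov}(e_Y,Z)\operatorname{Cov}(Z)^{-1}(z-EZ),$$
and $\mathcal R_\ell$ is the least risk of a classifier that depends only on $\ell(Z)$.

The coordinates of $\ell$ sum to one. The rank of its linear part $D\ell$ equals the dimension of the affine hull of the class means $E[Z\mid Y=y]$.

**Definition 2.2.** The Bayes boundary is *transcendental* if there are an open ball $O\subset\mathbb R^r$, distinct classes $y_+,y_-$, and a smooth function $\varphi$ on $O$ with $\nabla\varphi\neq0$, such that:

(i) almost everywhere on $O_\pm=\{z\in O:\pm\varphi(z)>0\}$, the unique maximizer of $y\mapsto p_y(z)$ is $y_\pm$;

(ii) the only polynomial vector field $P$ with $\langle P,\nabla\varphi\rangle=0$ on $\{z\in O:\varphi(z)=0\}$ is $P=0$.

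**Remark 2.1.** Put $\omega=d^{-1/2}\log d$. Let $\mathcal W$ be the event that any $r$ of the $u_j$ are linearly independent and
$$|u_j|\le\omega,\qquad|\langle w_i,w_j\rangle-\delta_{ij}|\le\omega\qquad\text{for all }i,j.$$
If $L\le d^k$ for a fixed $k$, then $P(\mathcal W)\to1$ by Bernstein's inequality and a union bound.

Besides standard Gaussian estimates [16], we use the following known results.

**Lemma 2.1** ([16, Section 8.3]). *For a class of sets of VC dimension $V$, the expected supremum of the differences between empirical and true probabilities is at most $C\sqrt{V/N}$.*

**Lemma 2.2** ([8]; [1, Theorem 8.14]). *Suppose that a class of sets has $n$ real parameters, and that membership is decided by at most $t$ arithmetic operations, comparisons and exponentiations. Then its VC dimension is $O(n^2t^2)$.*

**Lemma 2.3** (Cartan's estimate; [9, Lecture 11]). *There is an absolute constant $C$ with the following property. Let $f$ be holomorphic with $|f|\le1$ on the disc $|t-t_0|<6\varrho$, where $t_0\in\mathbb R$. If $|f(t_0)|\ge e^{-n}$ and $0<\eta\le1/4$, then $|f|\ge\eta^{Cn}$ on $[t_0-\varrho,t_0+\varrho]$ outside a set of length at most $\eta\varrho$.*

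**Lemma 2.4** (Ax [2]). *If $f_1,\dots,f_n\in\mathbb C[[t_1,\dots,t_p]]$ are linearly independent over $\mathbb Q$ modulo constants, then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})\ge n+\operatorname{rank}(\partial f_i/\partial t_j).$$

## 3. Main Results

Algorithm 1 is the MELM of [12, 17], as presented in [15]. The targets must be rescaled when they leave the domain of $g^{-1}$, and we use a scalar factor for this. The functions $g$ and $g^{-1}$ act entrywise.

---

**Algorithm 1** MELM with $D$ hidden layers

**Initialization:** Set $h^1=h$. For $n=1,\dots,D$:

**Step 1.** Form the matrix $H_n$ with rows $h^n(x_i)^\top$ and compute $\beta_n=H_n^\dagger T$.

**Step 2.** If $n<D$, let $\rho_n$ be the largest number in $(0,1]$ for which all entries of $\rho_n\beta_n^\dagger$ lie in $[-0.9,0.9]$. Compute
$$W_n=[\mathbf 1\ \ H_n]^\dagger g^{-1}(\rho_nT\beta_n^\dagger),\qquad h^{n+1}(x)=g\big(W_n^\top(1,h^n(x))\big).$$

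**Output:** $\hat f_D(x)=\arg\max_y\,(\beta_D^\top h^D(x))_y$, with ties going to the smallest index.

---

Write $H=H_1$, $\beta=\beta_1$ and $B=\rho_1\beta^\dagger$. The columns $B_1,\dots,B_L$ of $B$ lie in $Q=[-0.9,0.9]^m$. Define the *first-layer score* $s$ and the function $\phi$ by
$$s(x)=\big([\mathbf 1\ \ H]^\dagger T\big)^\top(1,h(x)),\qquad\phi(a,\sigma)=g\big(\langle g^{-1}(a),\sigma\rangle\big).$$
We start with an elementary observation.

**Proposition 3.1.** *We have $h^2_j(x)=\phi(B_j,s(x))$. Hence $\hat f_D(x)$ is a function of $s(x)$ for every $D\ge2$. If $[\mathbf 1\ \ H]$ has full column rank, then the coordinates of $s(x)$ sum to one for every $x$.*

*Proof.* The rows of $T$ are coordinate vectors, so $g^{-1}(TB)=Tg^{-1}(B)$. This gives the formula. Under full column rank, $[\mathbf 1\ \ H]^\dagger T\mathbf 1=[\mathbf 1\ \ H]^\dagger\mathbf 1=(1,0,\dots,0)^\top$. □

The next lemma is used in both main theorems. It says that random nodes satisfy no approximate polynomial identity of bounded degree.

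**Lemma 3.1.** *Fix integers $k,q\ge1$ and let $L\le d^k$. There are $c,C>0$ such that the following holds on $\mathcal W$. If $|z|\le\log d$, and $\Pi$ is a real polynomial of degree at most $q$ in $L$ variables having a coefficient of modulus at least one, then*
$$P_\Xi\big(|\Pi(h(z,\Xi))|\ge d^{-C}\big)\ge c.$$

*Proof.* Write $\Pi=\sum_{|I|\le q}\Pi_I$, where $\Pi_I$ collects the monomials whose set of variables is exactly $I$. Let $[\Pi_I]$ be the largest modulus of a coefficient of $\Pi_I$. Put $\Lambda=d^{k+1}$ and choose $J$ to maximize $\Lambda^{|J|}[\Pi_J]$. Then $[\Pi_J]\ge\Lambda^{-q}$. After dividing $\Pi$ by $[\Pi_J]$ we have
$$[\Pi_J]=1,\qquad[\Pi_I]\le\Lambda^{|J|-|I|},$$
and it suffices to show that $|\Pi(h)|\ge c$ with probability at least $c$.

Let $\Delta_jF(\xi)=F(\xi+w_j)-F(\xi)$, $p=4q(k+1)+1$ and $\mathcal D=\prod_{j\in J}\Delta_j^p$. We estimate $\mathcal D\Pi_I(h)$ uniformly in $\xi$.

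The sets $I\supsetneq J$ contribute at most $C\sum_{i\ge1}(L/\Lambda)^i=o(1)$ in total. If $I\not\supset J$, pick $j\in J\setminus I$. Since $|\langle w_i,w_j\rangle|\le\omega$ for $i\in I$, the $p$-th derivative of $\Pi_I(h)$ along $w_j$ is at most $C\Lambda^q\omega^p$. These sets therefore contribute at most $C\Lambda^{2q}\omega^p=o(1)$.

For $I=J$, put $t_j=\langle u_j,z\rangle+\langle w_j,\xi\rangle+b_j$. A shift of $\xi$ by $\sum_{j\in J}n_jw_j$, with $0\le n_j\le p$, changes $t_j$ by $n_j+O(\omega)$. Hence
$$\mathcal D\Pi(h)=\Psi\big((t_j)_{j\in J}\big)+o(1),\qquad\Psi(t)=\Big(\prod_{j\in J}\delta_j^p\Big)\Pi_J(g(t)),\tag{3.1}$$
where $\delta_j$ is the unit forward difference in $t_j$. If $J=\emptyset$, then $\Psi=\pm1$ and we are done.

Otherwise, note that the functions $\delta^p(g^n)$, $1\le n\le q$, are linearly independent. Indeed, let $A$ be a polynomial with $A(0)=0$ and $\delta^p(A\circ g)=0$. On every progression $t+\mathbb Z$, the function $A\circ g$ is a bounded polynomial, so it equals its limit $A(1)$. Thus $A$ is constant, and $A=0$.

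Tensor products of independent functions are independent, so the analytic function $\Psi$ is nonzero. The possible $\Pi_J$ form a compact set in a space of bounded dimension. Therefore $|\Psi|\le C$ and $\int_{[-1,1]^J}\Psi^2\ge c$. The Gaussian vector $(t_j)_{j\in J}$ has mean in $[-2,2]^J$ and covariance $I+O(\omega)$, so its density is at least $c$ on this cube. By (3.1), $|\mathcal D\Pi(h)|\ge c$ with probability at least $c$.

The operator $\mathcal D$ is a bounded combination of at most $(p+1)^q$ shifts of bounded length. So for one of these shifts $a$, and a small enough $c$, the set $S=\{\xi:|\Pi(h(z,\xi))|\ge c\}$ satisfies $P(\Xi+a\in S)\ge c$. Finally, by the Cauchy–Schwarz inequality,
$$P(\Xi+a\in S)=E\big[1_S(\Xi)e^{\langle a,\Xi\rangle-|a|^2/2}\big]\le e^{|a|^2/2}P(\Xi\in S)^{1/2}.\qquad\square$$

We can now prove the lower bound. It does not depend on how the network is trained.

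**Theorem 3.1.** *Let $r\ge2$ and suppose that the Bayes boundary is transcendental. For every integer $k\ge1$ there is $\varepsilon_k>0$ with the following property. If $L\le d^k$, then on the event $\mathcal W$ we have*
$$\mathcal R(f)\ge\mathcal R^*+\varepsilon_k$$
*simultaneously for all classifiers of the following forms:*

(i) *$f=\psi(\Theta^\top h)$, where $\operatorname{rank}\Theta<r$ and $\psi$ is any Borel function;*

(ii) *$f=\arg\max_y(\Theta^\top h)_y$, where $\Theta\in\mathbb R^{L\times m}$ is arbitrary.*

*Proof.* In case (i), let $\chi$ be the indicator of $\{f=y_+\}$. In case (ii), let $\chi$ indicate that the arg max rule prefers $y_+$ to $y_-$, which depends on one linear combination of the nodes. In both cases $\chi$ is a Borel function of $\sigma=M^\top h$ for some $M\in\mathbb R^{L\times(r-1)}$ of rank exactly $r-1$. Moreover, for almost every $z\in O$ with $\chi(z,\xi)\ne1_{O_+}(z)$, the label $f(z,\xi)$ is not the Bayes label.

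Fix $\xi$ and consider the generalized cross product
$$v=\nabla_z\sigma_1\times\dots\times\nabla_z\sigma_{r-1}.$$
This field is orthogonal to each $\nabla_z\sigma_i$. It is divergence free because $d\sigma_1\wedge\dots\wedge d\sigma_{r-1}$ is closed. Thus $\int A(\sigma)\langle v,\nabla\zeta\rangle\,dz=0$ for all smooth $A$ and all $\zeta\in C_c^\infty(O)$. So the image under $\sigma$ of the signed measure $\langle v,\nabla\zeta\rangle\,dz$ is zero, and
$$\int_O\chi\,\langle v,\nabla\zeta\rangle\,dz=0\qquad\text{for all }\zeta\in C_c^\infty(O).\tag{3.2}$$

Next we show that $v$ is nearly polynomial in $z$. Since $g'=1-g^2$, multilinearity gives
$$v=\sum_{|I|=r-1}c_I\prod_{j\in I}(1-h_j^2),$$
where $c_I$ is the minor of $M$ on the rows $I$ times the cross product of $(u_j)_{j\in I}$. Some $c_I$ is nonzero. Rescale $M$ so that the largest modulus of an entry of the vectors $c_I$ is one.

Apply Lemma 3.1 to the corresponding component of $v$ at the centre of $O$. Writing $|v|_O=\sup_O|v|$, we find that $|v|_O\ge d^{-C}$ for a set $\mathcal G$ of values of $\xi$ with probability at least $c$. The $z$-derivatives of $v$ of order $K+1$ are bounded by $C_KL^{r-1}\omega^{K+1}$. Hence, for some $K$ depending only on $k$ and $r$, the Taylor polynomial $P$ of $v$ of degree $K$ satisfies
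$$|v-P|_O\le d^{-1}|v|_O\qquad(\xi\in\mathcal G).\tag{3.3}$$

The functionals $P\mapsto\int_{O_+}\langle P,\nabla\zeta\rangle$, with $\zeta\in C_c^\infty(O)$, separate polynomial fields. Indeed, if they all vanish at $P$, then $\operatorname{div}P=0$ on $O_+$. The divergence theorem then shows that $P$ is tangent to $\{\varphi=0\}$, so $P=0$. By finite dimensionality, there are $\zeta_1,\dots,\zeta_n$, independent of $d$, such that
$$|P|_O\le\max_i\Big|\int_{O_+}\langle P,\nabla\zeta_i\rangle\Big|\qquad\text{whenever }\deg P\le K.$$
Together with (3.2) and (3.3), this gives, for $\xi\in\mathcal G$,
$$(1-d^{-1})|v|_O\le C|v|_O\Big(d^{-1}+\operatorname{vol}\{z\in O:\chi(z,\xi)\ne1_{O_+}(z)\}\Big).$$
The volume on the right is therefore at least a constant $c'>0$.

The gap between the largest and second largest of the numbers $p_y(z)$ is positive almost everywhere on $O$. Its integral over any subset of $O$ of volume at least $c'$ is thus at least some $c''>0$. Consequently,
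$$\mathcal R(f)-\mathcal R^*=E_\Xi\int\Big(\max_yp_y(z)-p_{f(z,\Xi)}(z)\Big)dz\ge c\,c''.\qquad\square$$

We now turn to what Algorithm 1 does achieve. For the rest of this section, the width and the sample size satisfy:

(C1) $L/d\to\infty$ and $L\le d^{3/2}$;

(C2) $N/L^4\to\infty$ and $N\le d^k$ for some fixed $k$.

The first step is to identify the score.

**Lemma 3.2.** *With high probability, $[\mathbf 1\ \ H]$ has full column rank. Moreover:*

(i) *$\|s(X)-\ell(Z)\|_2=o_P(1)$ and $N^{-1}\sum_i|s(x_i)-\ell(z_i)|^2=o_P(1)$;*

(ii) *$\max_i|s(x_i)|=O_P(\sqrt{\log d})$;*

(iii) *if $\operatorname{rank}D\ell=m-1$, then the total variation distance between the laws of $(s(X),Y)$ and $(\ell(Z),Y)$, for a fresh example, is $o_P(1)$.*

*Proof.* We work on $\mathcal W$. We first claim that, for all $\gamma\in\mathbb R^L$ and all functions $a$,
$$\|\gamma^\top h(X)-a(Z)\|_2\ge c|\gamma|.\tag{3.4}$$
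Fix $|z|\le\log d$ and put $\hat w_j=w_j/|w_j|$. Let $\alpha_{jn}$ be the coefficients of $h_j(z,\Xi)$ in the orthonormal Hermite polynomials of $\langle\hat w_j,\Xi\rangle$. Then
$$\operatorname{Var}_\Xi(\gamma^\top h)=\sum_{n\ge1}\sum_{i,j}\gamma_i\alpha_{in}\,\gamma_j\alpha_{jn}\langle\hat w_i,\hat w_j\rangle^n .$$
Every matrix $(\langle\hat w_i,\hat w_j\rangle^n)$ is positive semidefinite. For $n\ge4$ it dominates $I/2$, since $L\omega^4\to0$. The sum $\sum_{n\ge4}\alpha_{jn}^2$ is the squared Gaussian $L^2$ distance from the cubic polynomials to a function $t\mapsto g(a't+b')$ with $(a',b')\in[1/2,2]\times[-2,2]$. By compactness it is at least $c$. This proves (3.4).

Let $\mathsf P$ be the $L^2$ projection onto the span of $1,h_1,\dots,h_L$. Write $s^\circ=\mathsf Pe_Y=\theta^\circ+\Theta^{\circ\top}h$ and $U=e_Y-\ell(Z)$, so that
$$s^\circ-\ell=(\mathsf P\ell-\ell)+\mathsf PU.$$
The vector $U$ is independent of $\Xi$ and orthogonal to $1$ and $Z$. Taylor expansion of $h_j$ in $z$ therefore gives $|E[Uh_j]|\le C|u_j|^2$. By (3.4),
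$$\|\mathsf PU\|_2^2\le C\sum_j|u_j|^4=O_P(L/d^2).$$

For the other term, let $\kappa(t)=Eg'(t\gamma_1+b_1)$, where $\gamma_1$ is an independent standard normal variable. The function $\kappa$ is positive and Lipschitz. Consider
$$\hat z(x)=\frac{d}{\kappa(1)L}\sum_ju_jh_j(x).$$
By Gaussian integration by parts, its mean over the weights is $z\,\kappa(|x|/\sqrt d)/\kappa(1)$. Its variance is $O(d/L)$. Since $E[|Z|^2(|X|/\sqrt d-1)^2]=O(1/d)$, we get $\|\hat z(X)-Z\|_2^2=O_P(d/L)$. Now (C1) and (3.4) give
$$\|s^\circ(X)-\ell(Z)\|_2^2=O_P(d/L),\qquad|\Theta^\circ|^2=O_P(d/L).\tag{3.5}$$

Let $\tilde h=(1,h)$. If $\|\gamma_0+\gamma^\top h\|_2\le1$, then (3.4) gives $|\gamma|\le C$, and hence $|\gamma_0|\le C\sqrt L$. Thus $\Gamma=E\tilde h\tilde h^\top\succeq(c/L)I$. Its empirical version satisfies $|\hat\Gamma-\Gamma|=O_P(L/\sqrt N)=o_P(1/L)$, which proves the rank assertion. The coefficient matrices of $s$ and $s^\circ$ differ by
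$$\hat\Gamma^{-1}\frac1N\sum_i\tilde h(x_i)\big(e_{y_i}-s^\circ(x_i)\big)^\top .$$
The summands have mean zero and second moment at most $L+1$. So this difference is $O_P(L\sqrt{L/N})=o_P(L^{-1/2})$, and $\sup_x|s(x)-s^\circ(x)|=o_P(1)$. Part (i) follows from (3.5) and Markov's inequality.

The matrix of first-layer weights has operator norm $O_P(\sqrt{L/d})$. By (3.5), $s^\circ$ therefore has Lipschitz constant $O_P(1)$. Also $Es^\circ(X)=Ee_Y$. Gaussian concentration for $s^\circ(0,\Xi)$, the tail bound on $Z$, and $N\le d^k$ now give (ii).

For (iii), the nonconstant coefficients of $s$ have norm $o_P(1)$, and $\sum_j|u_j|^4=o_P(1)$. So the second $z$-derivatives of $s$ are $o_P(1)$, uniformly in $x$. By (i), the affine Taylor polynomial of $s(\cdot,\Xi)-\ell$ at $z=0$ has $L^2$ norm $o_P(1)$. Its coefficients tend to zero in probability because $\operatorname{Cov}(Z)$ is invertible. Hence
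$$\Phi_\Xi(z)=z+(D\ell)^\dagger\big(s(z,\Xi)-\ell(z)\big)$$
tends in probability to the identity in $C^1$ on every ball. The range of $D\ell$ is $\mathbf 1^\perp$, which contains $s-\ell$ by Proposition 3.1. Thus $s(\cdot,\Xi)=\ell\circ\Phi_\Xi$.

If maps converge to the identity in $C^1$ on every ball, then the images of an integrable density converge to that density in total variation. This follows by a change of variables for continuous compactly supported densities, and in general by approximation. Apply this to each $p_y$ and average over $\Xi$. □

The second layer has only the nodes $\phi(B_j,\cdot)$, and the points $B_j$ may cluster in a very small region. We show that these nodes are nevertheless rich enough. The key is a bound on the density of $\beta$.

**Lemma 3.3.** *There are a constant $C_0$ and an event $\mathcal E$ of high probability such that $|\beta|\le d^{C_0}$ on $\mathcal E$ and, for every Borel set $S\subset\mathbb R^m$,*
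$$P\big(\mathcal E\cap\{\text{all rows of }\beta\text{ lie in }S\}\big)\le(d^{C_0}\operatorname{vol}S)^L .$$

*Proof.* Consider a class $y$ and a polynomial $\Pi$ of degree at most three with a coefficient of modulus at least one. On $\mathcal W$, Lemma 3.1 shows that the set $\{Y=y,\ |\Pi(h(X))|\ge d^{-C}\}$ has probability at least $c$. These sets form a class of VC dimension $O(L^3)=o(N)$. By Lemma 2.1, with high probability,
$$\max_{i:\,y_i=y}|\Pi(h(x_i))|\ge d^{-C}\qquad\text{for all such }y\text{ and }\Pi.\tag{3.6}$$
Let $\mathcal E$ be the event that $\mathcal W$ and (3.6) hold and that all coordinates of all $\xi_i$ lie in $[-d,d]$. Applying (3.6) to linear polynomials gives $\sigma_{\min}(H)\ge d^{-C}$, where $\sigma_{\min}$ is the least singular value. Hence $|\beta|\le d^C$ on $\mathcal E$.

Condition on the weights and on all $(z_i,y_i)$, and regard $\beta$ as a function of $(\xi_i)\in\mathbb R^{Nd}$. Let $A$ be its Jacobian, a matrix with $n=mL$ rows. We claim that $\sigma_{\min}(A^\top)\ge d^{-C}$ on $\mathcal E$.

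Take $V\in\mathbb R^{L\times m}$ with $|V|=1$, and put $M=(H^\top H)^{-1}V$. Since $\|H^\top H\|\le NL$, some entry satisfies $|M_{jy}|\ge d^{-C}$. Let $y_i=y$, and differentiate the equation $H^\top(T-H\beta)=0$ with respect to $\xi_i$ in the direction $w_j$. With $h$ evaluated at $x_i$, we get
$$H^\top H\dot\beta=\dot h\,(e_y-\beta^\top h)^\top-h\,\dot h^\top\beta,\qquad\dot h_l=\langle w_l,w_j\rangle(1-h_l^2).$$
Therefore
$$\langle V,\dot\beta\rangle=\sum_l\langle w_l,w_j\rangle(1-h_l^2)\Big(M_{ly}-\big((M\beta^\top+\beta M^\top)h\big)_l\Big).$$
This is a polynomial of degree at most three in $h(x_i)$, and its coefficients do not depend on $i$. Its coefficient of $h_j^2$ is $-|w_j|^2M_{jy}$. By (3.6), $|\langle V,\dot\beta\rangle|\ge d^{-C}$ for some $i$, which proves the claim.

Choose a set $J$ of $n$ columns that maximizes $|\det A_J|$. By Cramer's rule, $A=A_JK$ for a matrix $K$ with entries in $[-1,1]$. Hence $\sigma_{\min}(A_J)\ge d^{-C_1}$ for some constant $C_1$. There are at most $(Nd)^n$ choices of $J$.

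Fix $J$ and the coordinates outside $J$. Cut $[-d,d]^J$ into at most $d^{Cn}$ cubes of diameter at most $d^{-C_2}$, with $C_2$ large. Consider a cube containing a point of $\mathcal E$ at which $\sigma_{\min}(A_J)\ge d^{-C_1}$. Throughout this cube, $\sigma_{\min}(H)$ is at least half its value at that point. So the second derivatives of $\beta$ are bounded there by a power of $d$ that does not depend on $C_2$.

For $C_2$ large, the Jacobian thus varies by at most $d^{-C_1}/2$ on the cube. Then $\beta$ is injective on the cube, with a $2d^{C_1}$-Lipschitz inverse. The preimage of $S^L$ in the cube has volume at most $(2d^{C_1})^n(\operatorname{vol}S)^L$. The Gaussian density is at most one, so summing over the cubes and over $J$ completes the proof. □

Put $Q'=[-0.95,0.95]^m$, $R=(\log d)^{2/3}$ and $\varrho=c_0/R$. Recall that $|\tanh t|\le1$ when $|\operatorname{Im}t|\le\pi/4$. So we can fix $c_0>0$ such that, for every $\sigma\in\mathbb R^m$ with $|\sigma|\le R$, the function $\phi(\cdot,\sigma)$ is holomorphic and bounded by one on the complex $6\varrho$-neighbourhood $\Omega$ of $Q'$.

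**Lemma 3.4.** *Fix $\tau\in(0,1)$. With high probability, every holomorphic function $F$ on $\Omega$ with $|F|\le1$ and $F(B_1)=\dots=F(B_L)=0$ satisfies $\max_Q|F|<\tau$.*

*Proof.* Lemma 3.3 and a union bound give the following principle.

$(*)$ For a deterministic family of at most $e^d$ Borel sets, each of volume at most $d^{-C_0-1}$, with high probability no member contains all rows of $\beta$.

Suppose first that $|\beta|\le d^{C_0}$ and $\sigma_{\min}(\beta)<d^{-C}$. Then all rows lie in one of the slabs
$$\{x:|x|\le d^{C_0},\ |\langle x,e\rangle|\le2d^{-C}\},$$
where $e$ ranges over a $d^{-C-C_0}$-net of the unit sphere. For large $C$, principle $(*)$ excludes this. So there is $C_3$ such that, with high probability, $B=A\beta^\top$, where
$$A=\rho_1(\beta^\top\beta)^{-1}\in\mathcal A:=\{A:\|A\|\le d^{C_3},\ \|A^{-1}\|\le d^{C_3}\}.$$

Let $\mathcal F$ be the set of holomorphic functions on $\Omega$ with $|F|\le1$ and $\max_Q|F|\ge\tau$. Take $F\in\mathcal F$ and a segment in $Q'$ starting at a point where $|F|\ge\tau$. Repeated use of Lemma 2.3 with $\eta=1/4$ gives $O(R)$ points along the whole segment, with consecutive distances in $[\varrho/2,\varrho]$, at which $|F|\ge\exp(-e^{CR})$.

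Apply Lemma 2.3 again at each of these points, now with an arbitrary $\eta\le1/4$. It gives $|F|\ge\delta:=\eta^{\exp(CR)}$ on the segment outside a set of length at most $C\eta$. Integrating in polar coordinates, we obtain
$$\operatorname{vol}\{a\in Q':|F(a)|<\delta\}\le C\eta\qquad(F\in\mathcal F).\tag{3.7}$$
Take $\eta=d^{-C_0-mC_3-2}$. Then $\log(1/\delta)=d^{o(1)}$.

Cover $Q'$ by $O(R^m)$ cubes of side $c\varrho$. On each cube, truncate the Taylor series at degree $O(\log(1/\delta))$ and round its rescaled coefficients. This shows that $\mathcal F$ contains a $\delta/3$-net, for the supremum norm on $Q'$, of cardinality at most
$$\exp\big(CR^m\log^{m+1}(1/\delta)\big)=\exp(d^{o(1)}).$$
The set $\mathcal A$ contains a $\delta^2$-net of cardinality $\exp(d^{o(1)})$. For $F'$ and $A'$ in these nets, define
$$S(F',A')=\{x:A'x\in Q',\ |F'(A'x)|<\delta\}.$$
By (3.7), each of these sets has volume at most $Cd^{mC_3}\eta\le d^{-C_0-1}$.

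Suppose that some $F\in\mathcal F$ vanishes at every $B_j$. Choose net points $F'$ and $A'$ close to $F$ and $A$. By Cauchy's estimate, $F$ is $CR$-Lipschitz on $Q'$. Every row $x$ of $\beta$ then satisfies $A'x\in Q'$ and
$$|F'(A'x)|\le\delta/3+CR\,\delta^2d^{C_0}<\delta.$$
So all rows lie in $S(F',A')$, which $(*)$ excludes with high probability. □

**Theorem 3.2** (Exact limiting risk). *Assume* (C1) *and* (C2). *Suppose that the affine hull of the class means has dimension $\min\{r,m-1\}$. Then, in probability,*
$$\mathcal R(\hat f_2)\to\mathcal R_\ell\qquad\text{and}\qquad\inf_{D\ge2}\mathcal R(\hat f_D)\to\mathcal R_\ell .$$
*If $m>r$, then $\mathcal R_\ell=\mathcal R^*$.*

*Proof.* By Proposition 3.1, the output vector $\beta_2^\top h^2(x)$ has the form $\hat\psi(s(x))$. Let $E_i=e_{y_i}-\hat\psi(s(x_i))$ be the residuals. Comparison with the zero fit gives $N^{-1}\sum_i|E_i|^2\le1$. Consider
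$$F(a)=\frac1N\sum_i\phi(a,s(x_i))\,E_i .$$
The normal equations say that $F(B_j)=0$ for all $j$. By Lemma 3.2(ii), with high probability each coordinate of $F$ is holomorphic and bounded by one on $\Omega$. Lemma 3.4 therefore gives
$$\max_Q|F|=o_P(1).\tag{3.8}$$

Let $\psi=\sum_l\phi(a_l,\cdot)\gamma_l$ be a fixed finite sum with $a_l\in Q$ and $\gamma_l\in\mathbb R^m$. By (3.8), $N^{-1}\sum_i\langle E_i,\psi(s(x_i))\rangle=o_P(1)$. Also $\sum_i\langle E_i,\hat\psi(s(x_i))\rangle=0$. Since $\psi$ is bounded and Lipschitz, expanding the square and using Lemma 3.2(i) gives
$$\frac1N\sum_i|E_i|^2\le\frac1N\sum_i|e_{y_i}-\psi(s(x_i))|^2+o_P(1)=\|e_Y-\psi(\ell(Z))\|_2^2+o_P(1).\tag{3.9}$$

Such functions $\psi$ are dense in $L^2$ of the law of $\ell(Z)$. Indeed, on the hyperplane $\sum_y\sigma_y=1$, the functions $\phi(a,\cdot)$ include $g(t+\langle\alpha,\sigma\rangle)$ for all small $t$ and $\alpha$. Difference quotients at $\alpha=0$ converge in $L^2$ to $g^{(|\nu|)}(t)\sigma^\nu$ for every multi-index $\nu$, and $t$ can be chosen so that this derivative is nonzero. Polynomials are dense because $\ell(Z)$ has exponential moments.

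Put $\pi(\sigma)=E[e_Y\mid\ell(Z)=\sigma]$ and $V_*=\|e_Y-\pi(\ell(Z))\|_2^2$. By (3.9) and density, the training error is at most $V_*+o_P(1)$.

Let $\bar\psi$ be $\hat\psi$ with each coordinate clipped to $[0,1]$. Clipping does not increase the squared error, and $\hat f_2(x)$ is still a maximizing coordinate of $\bar\psi(s(x))$. As a function of $(h(x),y)$, the clipped loss is bounded by $m$, has $O(L)$ parameters, and is computed in $O(L)$ operations. By Lemma 2.2, its superlevel sets belong to a class of VC dimension $O(L^4)=o(N)$. Applying Lemma 2.1 and integrating over the levels, we get
$$\|e_Y-\bar\psi(s(X))\|_2^2\le V_*+o_P(1).\tag{3.10}$$
We also use the following elementary fact for $a,a'\in\mathbb R^m$:
$$a'_y=\max_ja'_j\quad\Longrightarrow\quad\max_ja_j-a_y\le2|a-a'|.\tag{3.11}$$

If $m>r$, then $\ell$ is injective. Hence $\pi(\ell(Z))=E[e_Y\mid X]$ and $\mathcal R_\ell=\mathcal R^*$. By (3.10) and Pythagoras' theorem, $\|\bar\psi(s(X))-E[e_Y\mid X]\|_2=o_P(1)$. Then (3.11) gives $\mathcal R(\hat f_2)\to\mathcal R^*$. No classifier has smaller risk, so both limits follow.

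If $m\le r$, then Lemma 3.2(iii) applies. It allows us to replace $s(X)$ by $\ell(Z)$ in (3.10), so $\|\bar\psi(\ell(Z))-\pi(\ell(Z))\|_2=o_P(1)$. By (3.11), the classifier $\arg\max\hat\psi(\ell(Z))$ has risk $\mathcal R_\ell+o_P(1)$. By Lemma 3.2(iii), so does $\hat f_2$. The same lemma shows that every function of $s(X)$ has risk at least $\mathcal R_\ell-o_P(1)$, uniformly in the function. By Proposition 3.1, this covers all $D\ge2$. □

**Remark 3.1.** Theorem 3.2 uses the same sample in both layers and no regularization. It concerns exact arithmetic, and the matrix $H_2$ may be very ill-conditioned. For $D\ge3$ it shows that the limit cannot be improved, but not that it is attained.

## 4. Applications

### 4.1. Classification of Gaussian mixtures

We now verify the hypotheses of both theorems for a standard data model. Let each class consist of $n$ clusters with centres $\mu_{y,i}\in\mathbb R^r$:
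$$p_y(z)=\frac1{mn(2\pi)^{r/2}}\sum_{i=1}^ne^{-|z-\mu_{y,i}|^2/2}.\tag{4.1}$$
Then $X$ is a mixture of unit Gaussians in $\mathbb R^{r+d}$ whose centres lie in a subspace of dimension $r$.

**Theorem 4.1.** *Let $m\ge2$, $r\ge2$ and $n>r/2$. For Lebesgue almost every choice of the centres in* (4.1), *there are numbers $\varepsilon_k>0$, $k\ge1$, such that the following statements hold.*

(i) *If $L\le d^k$, then with high probability every choice of output weights for the one-hidden-layer ELM gives risk at least $\mathcal R^*+\varepsilon_k$.*

(ii) *If $m>r$ and* (C1), (C2) *hold, then $\mathcal R(\hat f_2)\to\mathcal R^*$ in probability.*

(iii) *If $m\le r$, $L\le d^k$ and $N>L$, then with high probability $\mathcal R(\hat f_D)\ge\mathcal R^*+\varepsilon_k$ for all $D\ge1$.*

*Proof.* The class means are in general position for almost all centres, so (ii) follows from Theorem 3.2. We show next that the Bayes boundary is transcendental for almost all centres.

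Note that $n\ge2$. When the centres are distinct, every $z$ differs from some centre of each class. So $(z,\mu)\mapsto(p_1(z),\dots,p_m(z))$ is a submersion. By the parametric transversality theorem, for almost all centres, zero is a regular value of every difference $p_y-p_{y'}$ with $y\ne y'$, and the set $\Sigma$ of triple ties is a finite union of closed submanifolds of codimension two. In particular, $\mathbb R^r\setminus\Sigma$ is connected.

If the maximizer of $p_y(z)$ were unique throughout $\mathbb R^r\setminus\Sigma$, it would be constant. This is impossible because all $p_y$ have the same integral. So at some point $z_0$ there are exactly two maximizers $y_+$ and $y_-$. List their centres as $\mu_1,\dots,\mu_{2n}$. On a small ball $O$ about $z_0$, Definition 2.2(i) holds with
$$\varphi(z)=\sum_{i=1}^{2n}a_ie^{\langle\mu_i,z\rangle},\qquad a_i=\pm e^{-|\mu_i|^2/2},$$
and $\nabla\varphi\ne0$ on $O$. After discarding a null set of centres, we may assume that:

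- the $\mu_i$ affinely span $\mathbb R^r$, which is possible because $2n>r$;
- the $\mu_i$ are linearly independent over $\mathbb Q$;
- distinct unordered pairs of them have nonparallel differences.

Parametrize $\{\varphi=0\}$ near $z_0$ by an analytic immersion $z(t)$, $t\in\mathbb R^{r-1}$, and put $f_i=\langle\mu_i,z(t)\rangle$. These functions are linearly independent over $\mathbb Q$ modulo constants. Otherwise $\varphi$ would vanish on an open piece of a hyperplane. Exponentials with distinct exponents are linearly independent, so each $\mu_i$ would then differ from another centre by a normal vector of this hyperplane. Since $2n\ge4$, two distinct pairs would have parallel differences.

Let $\mathfrak p\subset\mathbb C[z,S_1,\dots,S_{2n}]$ be the prime ideal of polynomial relations among $z(t)$ and $S_i=e^{f_i(t)}$. By Lemma 2.4, the quotient has transcendence degree at least $2n+r-1$. So $\mathfrak p$ has height at most one. It contains the irreducible polynomial $\sum_ia_iS_i$, and is therefore generated by it.

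Now let $P$ be a polynomial field tangent to $\{\varphi=0\}$. Then $\sum_ia_i\langle\mu_i,P(z)\rangle S_i$ belongs to $\mathfrak p$. Comparing degrees in the variables $S_i$, we see that it equals $A(z)\sum_ia_iS_i$ for a polynomial $A$. Thus $\langle\mu_i-\mu_j,P\rangle=0$ for all $i,j$, and so $P=0$. The boundary is transcendental.

Part (i) is now Theorem 3.1(ii), which also covers $D=1$ in (iii). On $\mathcal W$, Lemma 3.1 shows that the analytic functions $1,h_1,\dots,h_L$ are linearly independent. Since the inputs have a density and $N>L$, the matrix $[\mathbf 1\ \ H]$ has full column rank almost surely on $\mathcal W$. By Proposition 3.1, every $\hat f_D$ with $D\ge2$ is then a function of $m-1<r$ linear combinations of the nodes. Theorem 3.1(i) completes the proof. □

### 4.2. The convex bilevel formulation

Suantai and Janngam [15] replace the pseudoinverses in (1.1) and (1.2) by the minimum-norm solutions of
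$$\min_\beta|H\beta-T|^2+\lambda|\beta|_1,\tag{4.2}$$
$$\min_G|G\beta-T|^2+\lambda|G|_1,\tag{4.3}$$
$$\min_W\big|[\mathbf 1\ \ H]W-g^{-1}(\rho G)\big|^2+\lambda|W|_1.\tag{4.4}$$
Here $|\cdot|_1$ is the entrywise $\ell^1$ norm, and we have inserted the rescaling factor $\rho$. For $\lambda=0$, the minimum-norm solutions are the pseudoinverse formulas, so Theorems 3.2 and 4.1 describe the exact solution of this chain. For $\lambda>0$, a similar obstruction remains.

**Proposition 4.1.** *Let $\lambda>0$. Whenever* (4.3) *has a unique solution, at most $m^2$ nodes of the second hidden layer are nonzero, whatever the width $L$. If, in addition, $r>m^2$, the Bayes boundary is transcendental and $L\le d^k$, then on $\mathcal W$ the resulting network has risk at least $\mathcal R^*+\varepsilon_k$ for every depth and sample size.*

*Proof.* Problem (4.3) separates over the rows of $G$. Rows with the same label solve the same problem, so by uniqueness there are at most $m$ distinct rows.

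Let $a$ be one of them, and suppose that it has more than $m$ nonzero entries. Then some nonzero row vector $v$ supported on these entries satisfies $v\beta=0$. The objective is affine along $a+tv$ for small $|t|$ and is minimal at $t=0$. It is therefore constant there, which contradicts uniqueness.

So $G$ has at most $m^2$ nonzero columns. Problem (4.4) separates over columns, and $g^{-1}(0)=0$. Every zero column of $G$ thus gives a zero column of $W$. Hence $\operatorname{rank}W\le m^2$, and Theorem 3.1 applies. □

## 5. Conclusions

We analysed the classifier computed by the MELM with tanh activation, Gaussian first-layer weights and exact pseudoinverses. For almost every Gaussian mixture (4.1) with $r\ge2$ and $n>r/2$, and with more examples than nodes per layer, polynomial width can give asymptotic Bayes optimality exactly when $m>r$. In that case, the second hidden layer reduces the required width from superpolynomial to nearly linear. Under the hypotheses of Theorem 3.2, further layers do not lower the limiting risk.

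The results are asymptotic, and we report no numerical experiments. It remains open whether the condition $N\gg L^4$ can be relaxed to a nearly linear one, and where the exact threshold lies for the bilevel model with $\lambda>0$.
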